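# Aspirations, Inertia and the Emergence of Hierarchy in Random Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study satisficing by $n$ players in a repeated game on a network. Payoffs are independent uniform draws, and an abandoned action cannot be resumed. Each player's aspiration equals his long run average payoff. He trembles with probability $\epsilon$, and if he is dissatisfied when he does so he picks a new degree of inertia at random. For a fixed strongly connected network and $\epsilon\to0$, it is shown that (i) the players sort themselves by inertia into a hierarchy with the least number $h$ of levels that the network permits, (ii) their loss is of order $\epsilon^{1/(h+1)}$ up to a logarithmic factor, (iii) no learning rules based on own payoffs and observed play achieve a smaller order of loss, and (iv) satisficers with a common fixed inertia lose at least order $\epsilon^{1/(n+1)}$. For a family of symmetric networks of bounded degree, (v) the loss can be made to vanish with $\epsilon$, uniformly over the family, if and only if the family is nearly decomposable.

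## 1 Introduction

We consider a group of satisficing players linked by a network of externalities. A player keeps his action while his payoff meets his aspiration level, and otherwise sooner or later tries another. Each such trial upsets the payoffs of his neighbours, who may then start searching themselves. Aspirations must agree with long run average payoffs, and occasional trembles ensure that no settlement lasts forever.

The behavioural assumptions are adapted from Bendor, Mookherjee and Ray (1994), henceforth BMR, who showed that two satisficers can sustain efficient play. They doubted that this would survive in larger groups, because the coordination needed after a disturbance grows exponentially with the number of players. They also left open how players might revise the learning rules themselves. We show that an answer to the second question bears on the first. It is enough to let players satisfice over their *inertia* as well as their actions.

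We work throughout with games whose payoffs are independent and uniformly distributed, and in which search is without recall. In this setting the model has four main properties.

1. *Hierarchy emerges by itself.* Fix a strongly connected network and let trembles become rare. All players use the same rule, which makes no reference to the network. Yet for almost all of the time their speeds of response define a hierarchy with the fewest levels possible (Theorem 6.1).

2. *Sophistication adds almost nothing.* The resulting loss is within a logarithmic factor of the least that any learning rules can achieve. The comparison includes players who know the network, have unlimited memory, observe all play and agree on a plan in advance, but cannot report their payoffs to one another (Theorem 6.2).

3. *Equal inertia is costly.* If satisficers all have the same fixed speed, the exponential obstacle described by BMR is present on every strongly connected network, however sparse (Theorems 5.1 and 6.3).

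4. *Large groups must be nearly decomposable.* On symmetric networks of bounded degree, a loss that vanishes uniformly in the size of the group is attainable exactly when removing a small fraction of the players leaves pieces of bounded size. Necessity holds for all learning rules. For sufficiency, satisficers with two assigned speeds are enough (Theorem 7.1).

Simon (1962) argued that complex systems which adapt successfully will be hierarchic and nearly decomposable, with slower dynamics at higher levels. For the present class of games, these results derive his theses from his own hypothesis of satisficing.

Section 2 explains the mechanism and reviews earlier work. Sections 3 and 4 set out the model. Section 5 finds the time needed to settle in the absence of trembles. Section 6 contains the results on hierarchy, and Section 7 those on large networks. Section 8 gives examples and Section 9 concludes.

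## 2 Overview of the Model

Suppose that a new situation satisfies a player with small probability $q$. Consider a hub who interacts with $n-1$ spokes. If all respond to dissatisfaction equally fast, a spoke who has found a good action is soon upset by the hub. Everybody must be lucky at about the same time, which takes of order $q^{-n}$ periods.

Now let the hub wait about $1/q$ periods between trials. The spokes have time to settle, and when they have done so the hub is satisfied with probability $q$. Settlement takes of order $q^{-2}$ periods. The hub gives no orders and knows nothing special. He is merely slow. In a general network the construction can be nested, and with $h$ levels the time is of order $q^{-h}$.

Consistency of aspirations determines $q$. If settlement takes $\tau$ periods, the group is unsettled for a fraction of the time of about $\epsilon\tau$, and aspirations fall short of the best payoff by about this amount. Thus $q\approx\epsilon q^{-h}$, or $q\approx\epsilon^{1/(h+1)}$.

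Why should the right speeds arise? A player changes his speed only when dissatisfied, so arrangements that settle quickly last longer. This is not a proof, since a player in the wrong position may be quite content while others suffer. We show that there is always a route to a good arrangement along which each change is made by one of the most frequently dissatisfied players. The route first dismantles the existing hierarchy and then builds a new one from the top.

We turn to earlier work. The BMR model was developed by Bendor, Mookherjee and Ray (2001). Karandikar, Mookherjee, Ray and Vega-Redondo (1998) let aspirations evolve in $2\times2$ games, and Chasparis, Arapostathis and Shamma (2013) treat coordination games with many players. Marden, Young and Pao (2014) design a payoff-based rule that selects welfare-maximizing outcomes in finite interdependent games. These papers fix a finite game and let noise vanish, so the duration of search drops out of their conclusions. Here the action sets are infinite, and the duration of search determines welfare.

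Dyer et al. (2002) and Mossel and Roch (2007) study how long win-stay, lose-shift takes to reach cooperation on a graph, with equal rates of updating. Leslie and Collins (2003) use unequal learning rates, assigned by the modeller, to obtain convergence. Random payoffs with a given pattern of interdependence come from the NK model (Kauffman, 1993; Levinthal, 1997). Frenken, Marengo and Valente (1999), Marengo and Dosi (2005) and Mihm et al. (2010) study how decomposition and hierarchy affect organizational search, largely by simulation. We know of no earlier theorem in which a hierarchy of minimum depth arises from a common learning rule.

With equal speeds and no trembles, our process is a version of the discrete Bak–Sneppen model (Barbay and Kenyon, 2001; see Popov and Volkov, 2025, for general graphs). Bandt (2005) showed that this model is conjugate to a contact process. For satisficers, the representation in Section 3.3 is his idea, and we extend it to arbitrary learning rules. Section 5 uses the graphical method of Harris (1978).

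## 3 The Model with Fixed Aspirations

### 3.1 Networks and Games

There is a set $N$ of $n$ players and a directed graph on $N$, the *network*. An arc $i\to j$ means that the action of $i$ enters the payoff of $j$. Let $\Gamma(i)=\{i\}\cup\{j:i\to j\}$. The network is *symmetric* if $i\to j$ implies $j\to i$.

A *block* is a nonempty set of players who can all reach one another by directed paths within the set. A single player is a block, and the network is *strongly connected* if $N$ is a block. If $v$ belongs to a block $S$, the maximal blocks in $S\setminus\{v\}$ are called the *parts* of $S-v$. We number them $S_1,\dots,S_m$ so that no arc leads from a later part to an earlier one.

A *hierarchy* on $S$ consists of a *head* $v\in S$ and a hierarchy on each part of $S-v$. The least possible number of levels is the *depth*
$$h(S)=1+\min_{v\in S}\ \max_k h(S_k),$$
where an empty maximum is zero. This is one more than the cycle rank of Eggan (1963). For symmetric networks it is the tree-depth (Nešetřil and Ossona de Mendez, 2006). When $N$ is a block we write $h=h(N)$.

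Take a hierarchy on $N$ that attains the minimum at every step, and give the head $v$ of each of its blocks $S$ the *rank* $\rho(v)=h(S)$. Every block of the network then has a unique member of highest rank, its *top*. Indeed, it must contain the head of the smallest block of the hierarchy that includes it.

The following assumptions are maintained throughout.

**(A1: random payoffs)** *Each player has the actions $0,1,2,\dots$. The payoff of $j$ depends on his own action and those of the players $i\to j$. All entries of all payoff tables are independent and uniform on $[0,1]$. They are drawn once, and are not known to the players.*

**(A2: no recall)** *Everybody starts with action $0$. At the end of each period a player either keeps his action $a$ or* switches *to $a+1$.*

Thus when $i$ switches, every member of $\Gamma(i)$ receives a fresh independent payoff, which we call a *draw*. A player keeps a draw until it *expires* through the next such switch.

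### 3.2 Learning Rules and Trembles

In each period each player independently *trembles* with probability $\epsilon\in(0,1/2]$. He then switches, whatever he had decided.

A *learning rule* makes a player's decision a measurable function of his own payoffs to date, everybody's past switches and trembles, and a random element $\omega$ that is independent of payoffs and trembles. The element $\omega$ covers both private and shared randomization. The rule may depend on the date, the network and $\epsilon$. If $f_i(t)$ is the payoff of $i$ in period $t$, we call $1-f_i(t)$ his *shortfall*. The *loss* of a profile of rules is
$$L=\liminf_{H\to\infty}\frac1{nH}\sum_{t<H}\sum_{i\in N}\mathbb E\,[1-f_i(t)].$$

A *satisficer* has an aspiration level $1-q_i$, with $q_i\in[0,1/2]$, and a *speed* $r_i\in(0,1/2]$. His inertia is $1-r_i$. He keeps his action if his payoff is at least his aspiration. Otherwise he is *dissatisfied*, and decides to switch with probability $r_i$. Speeds are either *fixed*, or *adaptive* in the following sense.

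**(Adaptive speeds)** *All speeds start at $1/2$. A player who trembles while dissatisfied draws a new speed from the distribution $\nu(2^{-k})=1/(k(k+1))$, $k\ge1$. Otherwise he keeps his speed.*

If a tremble is the replacement of a player, this says that the newcomer adopts the tempo of a contented predecessor and not that of a discontented one.

### 3.3 The Learning Process

Fix any profile of learning rules and any numbers $q_i\in[0,1/2]$. Call a draw of player $i$ *good* if it is at least $1-q_i$, and *bad* otherwise. Generate each draw from three independent variables: a bit saying whether it is good, its value if good, and its value if bad.

Imagine an observer who is shown $\omega$, the two values of each draw when it is made, its bit when it expires, and all decisions and trembles as they occur. At the start of a period she can compute each player's decision as a function of the bit of his current draw.

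Say that a player is *tested* if she does not yet know that bit and the function is "keep if good, switch if bad". He *passes* if the draw is good and *fails* otherwise. After a pass, the draw is *certified* until it expires. Let $U_t$ be the set of players whose draws are uncertified at the start of period $t$.

**LEMMA 3.1** *For any profile of learning rules:*

*(a) $U_0=N$. The set $U_{t+1}$ is obtained from $U_t$ by deleting those who pass and then adding $\Gamma(i)$ for each $i$ who switches. All who fail or tremble switch.*

*(b) Only members of $U_t$ are tested, and no draw is tested twice. Given the observer's information, the tested players pass independently, with probabilities $q_i$.*

*(c) Given her information, a player $i\in U_t$ has a good draw with probability at most $q_i$.*

**Proof.** Part (a) restates the definitions. The observer inspects independent bits, and which ones she inspects is determined by what she has already seen. So the bits she has not seen keep their prior joint distribution, which gives (b). Apart from a test, she can learn a current bit only through the function "switch if good, keep if bad". A draw that survives this is bad. Hence an uncertified draw is either unseen or known to be bad, which gives (c). ■

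For satisficers, take the $q_i$ that define their aspirations. Let $\omega$ alert player $i$ with probability $r_i$ in each period, so that he decides to switch when he is both alert and dissatisfied. Then $(U_t,r_t)$ is a Markov chain, where $r_t$ is the vector of speeds. Each $i\in U_t$ is tested with probability $r_i$, and the only switches are failures and trembles. Given the path of this chain up to $t$, the payoff of $i$ is uniform on $[0,1]$ if $i\in U_t$, and uniform on $[1-q_i,1]$ otherwise.

### 3.4 Two Preliminary Results

**THEOREM 3.1** *With fixed or adaptive speeds, the chain converges in total variation to a unique invariant distribution $\pi$, which is continuous in $(q_i)\in[0,1/2]^N$.*

**Proof.** Suppose that everybody trembles in two successive periods and that all draws in the second are bad. This has probability at least $\epsilon^{2n}2^{-n}$, and the distribution of the resulting state does not depend on the initial one. So Doeblin's condition holds uniformly in $(q_i)$, and convergence is uniformly geometric. The transition probabilities are Lipschitz in $(q_i)$ in total variation, so $\pi$ is a uniform limit of continuous functions. ■

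We write
$$p_i=\pi(i\in U),\qquad Q=\pi(U\ne\emptyset).$$
The symbols $p_i(r)$ and $Q(r)$ denote the probabilities that these events occur *and* the speed vector is $r$. The notation $\pi(\,\cdot\,,r)$ is used in the same way.

**LEMMA 3.2** *Consider one period of a stationary chain, disjoint sets of states $A$ and $B$, and an event $D$. Suppose that the chain can leave $B$ only if $D$ occurs. Suppose also that from each state in $A$, with probability at least $\beta$, the chain enters $B$ or $D$ occurs. Then $\beta\pi(A)\le\mathbb P(D)$.*

**Proof.** Entering and leaving $B$ are equally likely. Hence $\beta\pi(A)\le\mathbb P(\text{start in }B,\ D)+\mathbb P(\text{start in }A,\ D)$. ■

## 4 Consistent Aspirations

An *equilibrium with consistent aspirations* (ECA) is a vector $(q_i)$ at which each satisficer's long run expected payoff equals his aspiration $1-q_i$. This is the consistency condition of BMR at a given $\epsilon$. They pass to the limit as $\epsilon\to0$, whereas we are interested in the rate of approach.

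**THEOREM 4.1** *With fixed or adaptive speeds, an ECA exists. In every ECA,*
$$L=\frac1n\sum_i q_i,\qquad \frac\epsilon2\le\frac{p_i}2\le q_i\le p_i\le Q\le 2\sum_j q_j.\tag{1}$$

**Proof.** The long run expected shortfall of $i$ is $p_i/2+(1-p_i)q_i/2$. This equals $q_i$ exactly when $q_i=p_i/(1+p_i)$. By Theorem 3.1 the right side defines a continuous map of $[0,1/2]^N$ into itself, and Brouwer's theorem gives a fixed point. Finally, $p_i\ge\epsilon$ and $Q\le\sum_jp_j$, and (1) follows. ■

The same formula shows that a satisficer's expected shortfall never exceeds $1/2$, so nothing was lost by assuming $q_i\le1/2$. Our results apply to every ECA.

## 5 Preliminary Analysis: Tremble-Free Learning

In this section there are no trembles, speeds are fixed, and all $q_i$ are positive. Here and in Section 6, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

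Give each player in each period an independent *mark*: idle, pass or fail, with probabilities $1-r_i$, $r_iq_i$ and $r_i(1-q_i)$. According to his mark, a member $i$ of $U_t$ contributes $\{i\}$, $\emptyset$ or $\Gamma(i)$. The union of the contributions is $U_{t+1}$. This has the law of the chain in Section 3.3.

The *$S$-process* is defined in the same way on subsets of $S$, with $\Gamma(i)\cap S$ in place of $\Gamma(i)$. All these processes use the same marks. They are monotone in $S$ and in the initial set. They are also *additive*: the process started from a union is the union of the processes. Processes on disjoint sets are independent.

Let $T$ be the time at which the $S$-process becomes empty, and let a subscript on $\mathbb P$ or $\mathbb E$ indicate the initial set. The *settling time* of $S$ is $\tau_S=\mathbb E_ST$. By monotonicity no initial set gives a larger mean. In each successive stretch of $\lfloor t\rfloor$ periods the process dies with probability at least $\mathbb P_S(T\le t)$, so
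$$\mathbb P_S(T\le t)\le t/\tau_S.\tag{2}$$

The following theorem determines the settling time, up to a constant factor, for all speeds.

**THEOREM 5.1** *There is $q_0>0$, depending only on $n$, such that the following holds when all $q_i\le q_0$. Let $v$ be a slowest member of a block $S$, and let $S_1,\dots,S_m$ be the parts of $S-v$. Then $\tau_S$ lies between $c$ and $C$ times*
$$\frac1{r_vq_v}\prod_{k=1}^m\max\{1,\ r_v\tau_{S_k}\}.$$

**Proof.** Write $r_S$ for the least speed in $S$. Suppose that $i_0\in U$ at some stopping time and that $i_0\to\dots\to i_k$ is a simple path in $S$. The *relay* along this path waits for the next non-idle mark of $i_0$, then for the next one of $i_1$, and so on up to $i_{k-1}$. It *arrives* if all these marks are fails, and then $i_k\in U$ when it ends. Its mean duration is at most $n/r_S$, and it arrives with probability at least $(1-\max_iq_i)^n$.

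We need two lemmas. The first says that the process forgets its initial state on the time scale of its slowest member.

**LEMMA 5.1** *For each $\eta>0$ there are $K$ and $q_0>0$, depending only on $n$ and $\eta$, with the following property. If all $q_i\le q_0$, $S$ is a block and $x\in S$, then the $S$-processes from $\{x\}$ and from $S$ coincide by time $K/r_S$ with probability at least $1-\eta$.*

**Proof of Lemma 5.1.** We use induction on $|S|$, the case of one player being trivial. Call the two processes $U\subseteq U'$, and let $v$ and $S_1,\dots,S_m$ be as in the theorem. Let $K'$ be the inductive constant for the error $\eta/(4n)$.

Stage $0$ is a relay from $x$ to $v$. For $k=1,\dots,m$ in turn, stage $k$ consists of a relay from $v$ to some $x_k\in S_k$, followed by a wait of $\lceil K'/r_v\rceil$ periods. Consider the following four events.

* All the relays arrive.
* For each $k$, the $S_k$-processes started from $\{x_k\}$ and from $S_k$ at the beginning of the $k$th wait coincide at its end.
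* The last stage ends by time $K/r_v$.
* Player $v$ receives no pass mark in the first $\lfloor K/r_v\rfloor$ periods.

The second has probability at least $1-\eta/4$ by induction. So does the third if $K$ is large, by Markov's inequality. The first and fourth have probabilities at least $1-n^2q_0$ and $1-Kq_0$. For small $q_0$, all four therefore occur with probability at least $1-\eta$.

Suppose that they do. Then $v\in U$ from the end of stage $0$ to the end of the last stage. Assume that $U$ and $U'$ agree on $\{v\}\cup S_1\cup\dots\cup S_{k-1}$ from the end of stage $k-1$ to the end of the last stage. From the beginning of the $k$th wait, additivity expresses $U\cap S_k$ as the union of two sets, and likewise $U'\cap S_k$.

The first set is the $S_k$-process started from the members present at that moment. It lies between the $S_k$-processes from $\{x_k\}$ and $S_k$, so it is the same for $U$ and $U'$ once the wait is over. The second set is generated by later contributions from outside $S_k$. These come from $v$ or from earlier parts, so they too are the same. Thus the agreement extends to $S_k$, and after stage $m$ we have $U=U'$. ■

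From now on $q_0$ is the value given by Lemma 5.1 for $\eta=1/2$.

**LEMMA 5.2** *There is $K$, depending only on $n$, such that if all $q_i\le q_0$, then for every block $S$ and integer $t\ge1$,*
$$\mathbb P_S(T\le t+K/r_S)\ge\tfrac14\min\{1,\ t/\tau_S\}.$$

**Proof of Lemma 5.2.** Run a pair $U\subseteq U'$ of $S$-processes until the first time $\sigma$ at which $U=\emptyset$ or $U=U'$. Repeated use of Lemma 5.1 gives $\mathbb E\sigma\le w$ from every initial pair, where $w=C/r_S$.

Let $A$ be the event $U_\sigma=\emptyset\ne U'_\sigma$, and let $a(y)$ be its probability from the pair $y$. The expected number of visits to a pair $y'$ before $\sigma$ is at most $w\,\mathbb P_y(\text{visit }y')$. Moreover $\mathbb P_y(\text{visit }y')\,a(y')\le a(y)$. Summing over the at most $4^n$ pairs $y'$ gives
$$\mathbb E_y[\sigma 1_A]\le4^nw\,a(y).$$
So, conditional on $A$, we have $\sigma\le2\cdot4^nw$ with probability at least $1/2$. Write $2\cdot4^nw=K/r_S$.

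Now take $y=(B,S)$ for any $B\subseteq S$. Outside $A$ the two processes die together. On $A$ the larger outlives the smaller by at most $\tau_S$ in conditional mean. Therefore
$$\tau_S-\mathbb E_BT\le\tau_S\,a(y)\le2\tau_S\,\mathbb P_B(T\le K/r_S).$$
Let $B$ be the state at time $t$ of the process started from $S$, and take expectations. The result is
$$\mathbb E_S\min\{T,t\}\le2\tau_S\,\mathbb P_S(T\le t+K/r_S).$$
Either $\mathbb P_S(T\le t)\ge1/2$, or the left side is at least $t/2$. The lemma follows in both cases. ■

To finish the proof of the theorem, put $t=\lceil1/r_v\rceil+\lceil K/r_v\rceil$ and $\Pi=\prod_k\min\{1,1/(r_v\tau_{S_k})\}$.

If the $S$-process from $S$ dies by time $t$, then so does each $S_k$-process from $S_k$, and $v$ receives a pass mark. These events are independent. Since $\tau_S\ge1/r_v$, Lemma 5.2 and (2) give
$$\frac1{4r_v\tau_S}\le\mathbb P_S(T\le t)\le t\,r_vq_v\prod_k\min\{1,t/\tau_{S_k}\}\le Cq_v\Pi.$$
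This is the lower bound on $\tau_S$.

For the upper bound, consider $m+1$ successive stretches of $t$ periods. Suppose that $v$ is idle in the first $m$ of them, and that his first non-idle mark falls in the last and is a pass. As $r_v\le1/2$, this has probability at least $cq_v$. Suppose also that, for each $k$, the $S_k$-process started from $S_k$ at the beginning of the $k$th stretch dies within it. By Lemma 5.2 this independent event has probability at least $4^{-m}\Pi$. The parts then empty in order and stay empty, after which $v$ passes. So $\mathbb P_S(T\le(m+1)t)\ge cq_v\Pi$, and (2) completes the proof. ■

It is convenient to restate the result in exponents. Given $z\in(0,1)$, write $r_i=z^{s_i}$ and call $s_i$ the *slowness* of $i$. The speeds *induce* a hierarchy, in which the head $v$ of each block is its slowest member, with ties broken in a fixed order. For $s\in[0,\infty)^N$ define recursively
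$$e_s(S)=1+s_v+\sum_k\big(e_s(S_k)-s_v\big)^+.\tag{3}$$
By induction from Theorem 5.1, $\tau_S$ is of order $z^{-e_s(S)}$ when all $q_i=z\le q_0$. The same induction shows that, for $\lambda\ge1$,
$$\tau_S\ge c\,\lambda^{-|S|}z^{-e_s(S)}\qquad\text{if all }q_i\le\min\{q_0,\lambda z\}.\tag{4}$$

Three consequences of (3) will be used when $N$ is a block.

* Since $e_s(S)\ge1+e_s(S_k)$, the number $e_s(N)$ is at least the number of levels of the induced hierarchy, and hence at least $h$.
* If $s_i=\rho(i)-1$ for all $i$, then $e_s(S)$ is the rank of the top of $S$. So the minimum of $e_s(N)$ is exactly $h$.
* If all $s_i$ equal $\bar s$, then $e_s(N)=\bar s+n$.

## 6 Hierarchy under Consistent Aspirations: General Results

Throughout this section the network is strongly connected, with depth $h$. Our main result is that adaptive speeds solve the problem of minimizing (3).

**THEOREM 6.1** *Assume (A1) and (A2). Let the players be satisficers with adaptive speeds, let $\epsilon\le1/(2n)$, and put $z=\epsilon^{1/(h+1)}$.*

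*(i) In every ECA, $L\le Q\le Cz\log^n(1/\epsilon)$.*

*(ii) Write $r_i=z^{s_i}$. For every $\eta>0$, the long run probability that $e_s(N)\le h+\eta$ tends to one as $\epsilon\to0$, uniformly over ECAs. In particular, with probability tending to one, the speeds induce a hierarchy with exactly $h$ levels.*

**Proof.** (i) We begin with two inequalities for the invariant distribution. Suppose that $j\to w$ and $r_j=1/2$. If $j\in U$, then with probability at least $1/8$ he fails a test and nobody trembles. In the next period $w\in U$ and the speeds are unchanged. Hence
$$p_w(r)\ge p_j(r)/8\qquad\text{if }j\to w\text{ and }r_j=1/2.\tag{5}$$

Next, the chain leaves a speed vector $r'$ with probability at most $n\epsilon Q(r')$ per period. Suppose that $r$ differs from $r'$ only in coordinate $w$. The chain moves from $r$ to $r'$ if $w\in U$ has a bad draw, is the only player to tremble, and picks $r'_w$. This has probability at least $p_w(r)\,\epsilon\,\nu(r'_w)/4$. Inflow equals outflow, so
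$$\sum_{(r,w)}\nu(r'_w)\,p_w(r)\le4n\,Q(r'),\tag{6}$$
where the sum is over all such pairs $(r,w)$.

*Step 1: dismantling a hierarchy.* Call a player *slow* if his speed is below $1/2$, and let $\bar r$ be the vector with no slow players. Take any $r\ne\bar r$. Some $j$ has $p_j(r)\ge Q(r)/n$. Follow a shortest path from $j$ to the set of slow players, ending at $w$. By (5), $p_w(r)\ge cQ(r)$.

Resetting the speed of $w$ to $1/2$ gives a vector with one slow player fewer, and $\nu(1/2)=1/2$. Let $Q_k$ be the sum of $Q(r)$ over vectors with $k$ slow players. Summing (6) gives $Q_k\le CQ_{k-1}$ for $k\ge1$, and therefore
$$Q\le C\,Q(\bar r).\tag{7}$$
By (5) again, $p_i\ge p_i(\bar r)\ge cQ(\bar r)$ for every $i$. With (1) and (7), this yields
$$\underline q:=\min_iq_i\ge cQ.\tag{8}$$

*Step 2: building one from the top.* Let $\theta$ be the power of two with $\underline q/(8n^2)<\theta\le\underline q/(4n^2)$. Give player $i$ the target speed $\theta^{\rho(i)-1}/2$. Since $\underline q\ge\epsilon/2$, each target has $\nu$-probability at least $c/\log^2(1/\epsilon)$.

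Call $O\subseteq N$ *closed* if every block that meets $O$ has its top in $O$. Let $r^O$ give the members of $O$ their targets and everybody else the speed $1/2$. Call $O$ *sufficient* if
$$\pi(U\not\subseteq O,\ r^O)\le Q(r^O)/2.$$

Suppose that $O$ is closed and not sufficient. Then some $j\notin O$ has $p_j(r^O)\ge Q(r^O)/(2n)$. Let $w$ be the top of the maximal block in $N\setminus O$ that contains $j$. By (5), $p_w(r^O)\ge cQ(r^O)$.

The set $O'=O\cup\{w\}$ is closed, because a block that contains $w$ and misses $O$ lies within that maximal block. By (6),
$$Q(r^{O'})\ge c\,Q(r^O)/\log^2(1/\epsilon).$$
(This is trivial if $r^{O'}=r^O$.) The empty set is closed and $N$ is sufficient. So, starting from $\bar r$, at most $n$ steps lead to a closed and sufficient $O$ with
$$Q(\bar r)\le C\log^{2n}(1/\epsilon)\,Q(r^O).\tag{9}$$

*Step 3: this hierarchy is rarely unsettled.* Write $r=r^O$. For $v\in O$, call the members of $O$ of higher rank than $v$ his *superiors*. Let $R_v$ consist of $v$ and all players who can reach $v$ by a path containing no superior of $v$. Any arc entering $R_v$ from outside starts at a superior.

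We claim that if $\emptyset\ne U\subseteq O$, then $U\cap R_v=\{v\}$ for some $v\in O$. Among the members of $U$ of lowest rank, choose $v$ with $R_v$ minimal under inclusion. Suppose that another player $w$ lies in $U\cap R_v$. Then $\rho(w)=\rho(v)$ and $R_w\subseteq R_v$, so $R_w=R_v$. The paths from $w$ to $v$ and from $v$ to $w$ form a block containing no superior of $v$. Its top lies in $O$, and so has rank $\rho(v)$. Thus both $v$ and $w$ have the highest rank in this block, a contradiction.

Now apply Lemma 3.2. Let $A$ and $B$ be the sets of states with speeds $r$ in which $U\cap R_v$ equals $\{v\}$ and $\emptyset$ respectively. Let $D$ be the event that the speeds are $r$ and that somebody trembles or a superior of $v$ is tested. We may take $\beta=r_vq_v$. Superiors have speeds at most $\theta r_v$, so
$$r_vq_v\,\pi(U\cap R_v=\{v\},\ r)\le n\epsilon+n\theta r_vQ(r).$$
Divide by $r_vq_v$ and sum over $v\in O$. By the claim and the sufficiency of $O$,
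$$\frac{Q(r)}2\le\frac{2n^2\epsilon}{\theta^{h-1}\underline q}+\frac{n^2\theta}{\underline q}\,Q(r)\le C\epsilon\,\underline q^{-h}+\frac{Q(r)}4.$$
Hence $Q(r)\le C\epsilon\,\underline q^{-h}$. Together with (7), (8) and (9), this gives $Q^{h+1}\le C\epsilon\log^{2n}(1/\epsilon)$. As $h+1\ge2$ and $L\le Q$, part (i) follows.

(ii) We use a lemma that links the invariant distribution to the settling time. Write $\tau(r)$ for $\tau_N$ at the speeds $r$.

**LEMMA 6.1** *For fixed or adaptive speeds, any positive $q_i\le1/2$ and any $r$,*
$$\pi(U=\emptyset,\ r)\le C\,Q(r)\Big(1+\frac1{\epsilon\,\tau(r)}\Big).$$

**Proof of Lemma 6.1.** Put $\tau=\tau(r)$. By additivity, some $j$ has $\mathbb E_{\{j\}}T\ge\tau/n$. A relay from any player to $j$ arrives with probability at least $2^{-n}$. So $\mathbb E_BT\ge c\tau$ for every nonempty $B$.

From the state $(\emptyset,r)$ the chain moves with probability at least $\epsilon$ to some $(B,r)$ with $B\ne\emptyset$. The speeds do not change, because everybody was satisfied. The chain then follows the tremble-free process for $\zeta$ periods, where $\zeta$ is an independent geometric variable with parameter $\epsilon'\le n\epsilon$.

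Put $\mu=\mathbb E_B\min\{T,\zeta\}$. Then $\mathbb P_B(\zeta\le T)=\epsilon'\mu$, so
$$c\tau\le\mathbb E_BT\le\mu+n\epsilon\mu\tau.$$
The stretches of length $\min\{T,\zeta\}$ that follow different departures from $(\emptyset,r)$ are disjoint, and all count towards $Q(r)$. Hence $Q(r)\ge\epsilon\,\pi(U=\emptyset,r)\,c\tau/(1+n\epsilon\tau)$. ■

By part (i), all $q_i\le Q\le\lambda z$, where $\lambda=C\log^n(1/\epsilon)$. For small $\epsilon$ we have $\lambda\ge1$ and $\lambda z\le q_0$. If $e_s(N)>h+\eta$, then (4) gives $\tau(r)\ge c\lambda^{-n}z^{-h-\eta}$. By Lemma 6.1, the total probability of all such speed vectors is at most
$$CQ\big(1+\lambda^nz^{h+\eta}/\epsilon\big)\le C\big(\lambda z+\lambda^{n+1}z^\eta\big),$$
which tends to zero. The last assertion of the theorem follows on taking $\eta<1$. ■

Could cleverer players do much better? They could not. A player can let others know that his payoff is low only through his switching decisions, and a switch destroys what his neighbours have achieved. The group is in the position of the watchmakers in Simon's (1962) parable, whose unfinished assemblies fall apart when they are disturbed.

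**THEOREM 6.2** *Assume (A1) and (A2). Every profile of learning rules has*
$$L\ge\frac{\epsilon^{1/(h+1)}}{8n^2}.$$

**Proof.** Fix a horizon $H$, and let $\Lambda H$ be the expected total shortfall of all players in periods $t<H$. Put $q=4\Lambda$. It suffices to show that $2nq\ge\epsilon^{1/(h+1)}$, so we may assume $2nq\le1$. Apply Lemma 3.1 with every $q_i=q$.

Break each period into *steps*. Take its tests one at a time, deleting $i$ from $U$ if he passes and adding $\Gamma(i)$ if he fails. In a final step, add $\Gamma(i)$ for every switcher $i$. This produces $U_{t+1}$. Each test is passed with conditional probability $q$, and a player leaves $U$ only by passing.

Let $M$ be the expected number of tests before $H$. For a block $S$, let $F(S)$ be the expected number of steps before $H$ at which $U\cap S$ becomes empty. We claim that
$$F(S)\le(2nq)^{h(S)}M.\tag{10}$$
For a single player, $F(S)\le qM$. For a larger block we use induction. Call a test of $v$ a *$v$-trial* if it occurs when $U\cap S=\{v\}$, and let $M_v$ be the expected number of $v$-trials. Then $F(S)=q\sum_{v\in S}M_v$.

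Fix $v$. Choose a part $S'$ of $S-v$ with $h(S')\ge h(S)-1$, and a simple path $v=v_0\to v_1\to\dots\to v_k$ in $S$ that ends in $S'$. Given a $v$-trial, consider the trial itself, the next test of $v_1$, the next test of $v_2$ after that, and so on up to $v_{k-1}$. Call the trial *lucky* if one of these tests occurs and is passed. This has conditional probability at most $nq\le1/2$.

Suppose that an unlucky $v$-trial is followed by another $v$-trial. The first puts $v_1$ into $U$. He must leave $U$ before the second, so he is tested in between. If $k>1$, his first test fails and puts $v_2$ into $U$. Continuing in this way, $v_k$ is in $U$ at some point between the two trials. Hence $U\cap S'$ becomes empty between them. It also becomes empty before the first $v$-trial of all, since $U_0=N$. Therefore $M_v\le F(S')+M_v/2$. By induction $M_v\le2(2nq)^{h(S)-1}M$, and (10) follows.

It remains to bound $M$ and $F(N)$. Each draw has expected shortfall $1/2$ in its first period and is tested at most once. So $M\le2\Lambda H=qH/2$.

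By Lemma 3.1(c), a period with $U_t\ne\emptyset$ has conditional expected total shortfall at least $(1-q)q\ge q/2$. The expected number of such periods is thus at most $2\Lambda H/q=H/2$. Each of the other periods contains a tremble with probability at least $\epsilon$, and each such tremble ends a different run of periods with $U_t=\emptyset$. So $F(N)\ge\epsilon H/2$. Now (10) gives $\epsilon\le(2nq)^hq\le(2nq)^{h+1}$. ■

Finally, differences in speed are essential to Theorem 6.1 whenever $h<n$.

**THEOREM 6.3** *Assume (A1) and (A2). If all players are satisficers with the same fixed speed, then every ECA has $L\ge c\,\epsilon^{1/(n+1)}$.*

**Proof.** Let $q=\max_iq_i$, so that $L\ge q/n$. We may assume $q\le q_0$. Apply (4) with $z=q$ and $\lambda=1$ to obtain $\tau_N\ge cq^{-n}$. Lemma 6.1 and (1) then give
$$1\le CQ(1+q^n/\epsilon)\le C(q+q^{n+1}/\epsilon).$$
Hence $q\ge c\,\epsilon^{1/(n+1)}$. ■

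## 7 Large Networks

So far the group has been held fixed as trembles vanish. We now ask when the loss can be small regardless of the size of the group.

Call a family of symmetric networks *nearly decomposable* if for every $\delta>0$ there is $K$ with the following property: from each network in the family one can remove at most a fraction $\delta$ of the players so that every remaining connected component has at most $K$ members. Graph theorists call such families hyperfinite (see Schramm, 2008).

**THEOREM 7.1** *Assume (A1) and (A2), and consider symmetric networks in which each player has at most $\Delta\ge1$ neighbours.*

*(i) For each $\delta\in(0,1)$ there are $L_0>0$ and $K_0$, depending only on $\delta$ and $\Delta$, with the following property. If some profile of learning rules has $L<L_0$, then one can remove at most $\delta n$ players so that every remaining component has at most $\log_2(1/\epsilon)+K_0$ members.*

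*(ii) Suppose that removing at most $\delta n$ players leaves components of at most $K$ members. Give the removed players the fixed speed $\epsilon$ and the others the fixed speed $1/2$. Then every ECA has $L\le\delta+C'\epsilon^{1/(K+1)}$, where $C'$ depends only on $K$ and $\Delta$.*

*Consequently, the loss can be made to tend to zero with $\epsilon$, uniformly over a family of such networks, if and only if the family is nearly decomposable.*

**Proof.** (i) We remove at most $4\delta n$ players, which suffices as $\delta$ is arbitrary. Put $\eta=\delta/\Delta$, and choose $q\in(0,1/2]$ with $2\Delta^2q^\eta\le1/2$. Let
$$L_0=\delta q/2,\qquad m=\lceil\epsilon^{-1}\ln(1/\delta)\rceil,\qquad K=\lceil\log_2(2m/\delta)\rceil.$$
Then $K\le\log_2(1/\epsilon)+K_0$ for a suitable $K_0$. Apply Lemma 3.1 with all $q_i=q$.

*Step 1: three small sets.* Since $L<L_0$, there is a date $t\ge m$ at which the expected shortfall per player is below $L_0$. By Lemma 3.1(c), $\mathbb E|U_t|\le2L_0n/q=\delta n$.

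Call the periods $t-m,\dots,t-1$ the *window*, and let $Z$ be the set of players who do not switch in it. Then $\mathbb E|Z|\le(1-\epsilon)^mn\le\delta n$.

For $u$ in the window, let $Y_u$ be the set of players who are tested in some period strictly between $u$ and $t$, and who pass the first such test. By Lemma 3.1(b), $\mathbb P(B\subseteq Y_u)\le q^{|B|}$ for every fixed set $B$.

Call a connected set $A$ *exceptional* if $|A|\ge K$ and $|A\cap Y_u|\ge\eta|A|$ for some $u$ in the window. Let $Z'$ be the union of the exceptional sets. A player belongs to at most $\Delta^{2k}$ connected sets of size $k$, since each is traced out by a walk around a spanning tree. So he belongs to $Z'$ with probability at most
$$m\sum_{k\ge K}\Delta^{2k}2^kq^{\eta k}\le m2^{1-K}\le\delta.$$
Fix a realization with $|U_t\cup Z\cup Z'|\le3\delta n$, and remove these players.

*Step 2: detaching small pieces.* Suppose that the remaining players include a nonempty connected set $A$, with $|A|<K$, that has fewer than $\delta|A|$ remaining neighbours outside it. Remove those neighbours and set $A$ aside. Repeat as long as possible. This removes at most $\delta n$ further players, and each set put aside is cut off from all other unremoved players.

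Let $R$ be the set of players neither removed nor set aside. Every connected $A\subseteq R$ with $|A|<K$ has at least $\delta|A|$ neighbours in $R\setminus A$. We show that $R$ is empty.

*Step 3: the order of last switches.* For $i\in R$, let $\ell(i)$ be the last period of the window in which $i$ switches. For $i,j\in R$,
$$i\in\Gamma(j)\ \text{ and }\ \ell(i)\le u\le\ell(j)\quad\text{imply}\quad i\in Y_u.\tag{11}$$
Indeed, $i$ belongs to $U_{\ell(j)+1}$ and not to $U_t$, so he is tested strictly between $u$ and $t$. He fails no such test, because he does not switch.

Let $R_u=\{i\in R:\ell(i)\le u\}$. We show by induction on $u$ that all components of $R_u$ have fewer than $K$ members. The set $R_{t-m-1}$ is empty. Assume the assertion for $u-1$, and let $B$ be a component of $R_u$. It consists of players with $\ell(i)=u$ and of whole components $A$ of $R_{u-1}$.

The former lie in $Y_u$, by (11) with $j=i$. Each of the latter has at least $\delta|A|$ neighbours $j\in R\setminus A$, and these have $\ell(j)\ge u$. At least $\delta|A|/\Delta$ members of $A$ are adjacent to them, and so lie in $Y_u$ by (11). Thus $|B\cap Y_u|\ge\eta|B|$. Since $B$ misses $Z'$, it has fewer than $K$ members.

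At $u=t-1$ we find that every component of $R$ has fewer than $K$ members. A component has no outside neighbours in $R$, so by Step 2 there can be none.

(ii) Here the constants depend only on $K$ and $\Delta$. Let $S$ be a remaining component, and put $Q_S=\pi(U\cap S\ne\emptyset)$. As in (5), neighbours $j,w\in S$ satisfy $p_w\ge p_j/4$. With (1), this gives $q_i\ge c'Q_S$ for all $i\in S$, where $c'\le1$.

Apply Lemma 3.2 with $B=\{U\cap S=\emptyset\}$ and $A$ its complement. Let $D$ be the event that a member or neighbour of $S$ trembles, or that a removed neighbour is tested. From any state in $A$, all members of $U\cap S$ are tested and pass with probability at least $(c'Q_S/2)^K$. Hence
$$Q_S\,(c'Q_S/2)^K\le2K(\Delta+1)\epsilon.$$
So $q_i\le Q_S\le C'\epsilon^{1/(K+1)}$ on $S$. The removed players add at most $\delta$ to $L$.

For the final assertion, sufficiency follows from (ii). For necessity, fix $\delta$, choose one $\epsilon$ at which every network in the family admits a loss below $L_0$, and apply (i). ■

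## 8 Some Examples

In simple networks, Theorem 6.1 determines each player's time scale as well as the order of the players.

**THEOREM 8.1** *Under the assumptions of Theorem 6.1, the following limits hold in long run probability as $\epsilon\to0$.*

*(i) In a symmetric star with $n\ge3$, the depth is $2$. The slowness of the hub tends to $1$ and that of each spoke to $0$.*

*(ii) In a one-way ring $1\to2\to\dots\to n\to1$ with $n\ge3$, the depth is $2$. The largest slowness tends to $1$ and all the others to $0$.*

*(iii) In a symmetric line of players $1,\dots,2^h-1$, the depth is $h$. The slowness of player $i$ tends to the number of times that $2$ divides $i$.*

**Proof.** The depths follow from the definition. In particular, induction shows that a line of $k$ players has depth $\lceil\log_2(k+1)\rceil$.

Fix $\eta\in(0,1)$. Let $S$ be a block of depth $d$ with $e_s(S)\le d+\eta$, and let $v$ be its slowest member. By (3), every part of $S-v$ has $e_s(S_k)\le d-1+\eta$, and hence depth at most $d-1$. If two parts have depth $d-1$, then
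$$e_s(S)\ge1+s_v+2(d-1-s_v)^+=d+|s_v-(d-1)|,$$
so $s_v$ is within $\eta$ of $d-1$. The same conclusion holds for a single player, for whom $d=1$ and $e_s=1+s_v$.

By Theorem 6.1, this applies to $S=N$ with probability tending to one. In the star, the bound on the depth of the parts forces $v$ to be the hub. In both the star and the ring, the parts are then single players, and there are at least two of them. In the line, the bound forces $v$ to be the middle player, and the argument repeats in each half. ■

The ring is the plainest case. Its players occupy identical positions and follow the same rule, yet one of them becomes a slow leader. The loss is of order $\epsilon^{1/3}$ up to a logarithmic factor, against at least order $\epsilon^{1/(n+1)}$ under equal speeds. On the line, response times form a geometric ladder, each level being slower than the one below by a factor $\epsilon^{-1/(h+1)+o(1)}$. In the complete network $h=n$, and Theorem 6.2 shows that no learning rule escapes the obstacle described by BMR.

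These outcomes require restraint. A lone satisficer with speed $1/2$ has a consistent $q$ of order $\sqrt\epsilon$. Suppose that every member of a strongly connected group with $n\ge2$ insisted on $0<q_i\le\sqrt\epsilon$. Then (4) gives $\tau(r)\ge c/\epsilon$ for small $\epsilon$, whatever the speeds. By Lemma 6.1, $Q$ and hence the loss would stay bounded away from zero. Consistency leads each player to accept less than he would demand on his own, and all gain as a result.

As for large groups, planar networks of bounded degree are nearly decomposable (Lipton and Tarjan, 1980), so satisficers with assigned speeds can do well on them at any size. A growing family of bounded-degree expanders is not. By Theorem 7.1(i), there is a positive level of loss below which no learning rules can go on its sufficiently large members, however small the fixed tremble probability.

## 9 Conclusion

In the games studied here, the difficulty of mutual adjustment depends on how deeply the feedback among players is nested. Satisficers who occasionally reconsider their inertia discover that structure without representing it, and they do nearly as well as any learners could.

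The scope of this finding is limited in several ways.

(1) Payoffs are independent across players, so outcomes that are good for everybody exist and the problem is to find and keep them. Players harm one another by searching, but there is no lasting conflict over distribution. Our theorems do not cover games such as the Prisoners' Dilemma.

(2) The lower bounds use the absence of recall and of direct communication. A player who could leave an action and return to it would have a harmless way to signal, and the proofs of Theorems 6.2 and 7.1(i) would not apply.

(3) Theorem 6.1 concerns the long run on a fixed network, and its constants grow rapidly with $n$. In Theorem 7.1(ii) the speeds are assigned.

(4) As in BMR, aspirations are fixed by a consistency condition, and their adjustment is not modelled.

Two questions seem especially worth pursuing. One is whether a common satisficing rule can find the decomposition of an arbitrarily large network. The other is what becomes of the hierarchy when players also disagree about distribution, so that a position in it may carry a private advantage.
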